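\documentclass[10pt,a4paper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cor}{\operatorname{cor}}
\DeclareMathOperator*{\opt}{opt}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Tied Actions Make the Sample Complexity of Recursive Entropic Risk Reinforcement Learning Quadratic in the Number of States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many calls to a generative model are needed to find the best policy in a prescribed class $\Pi$, or to estimate its value, in a discounted Markov decision process under recursive entropic risk. One of the known upper bounds for policy learning contains a factor $\log|\Pi|$, which comes from a union bound over policies. We show that this factor becomes necessary once states are required to share actions. Let $H=1/(1-\gamma)$ and $\Gamma=H(e^{|\beta|H}+e^{-|\beta|H}-2)/\beta^2$. Under $m$ disjoint constraints of the form $\pi(s)=\pi(s')$, the minimax sample complexity at small $\eps$ is $\widetilde\Theta\big((1+m)SA\Gamma/\eps^2\big)$, provided that $S\le A^H$. Shrinking the policy class can thus raise the cost from order $SA$ to order $S^2A$, even for a single known reward, a single initial state and adaptive sampling. For the hardest class of a given size, we determine the sample complexity up to universal constants. The case $m=0$ closes the polynomial horizon gap left by earlier work. Our lower bound hides one satisfiable system of parity constraints among order $SA$ far-from-satisfiable ones, and it also holds for risk-neutral agents.
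\end{abstract}

\section{Introduction}

In risk-sensitive reinforcement learning (RL), the expectation in the Bellman equation is often replaced by the entropic risk measure (ERM) with a parameter $\beta\ne0$. The resulting recursive objective can still be optimized by dynamic programming, but it is expensive to learn. Consider a discounted Markov decision process (MDP) with $S$ states and $A$ actions, accessed through a generative model, and write
\begin{equation}\label{eq:Gamma}
H=\frac1{1-\gamma},\qquad \Gamma=\frac{H}{\beta^2}\Big(e^{|\beta|H}+e^{-|\beta|H}-2\Big).
\end{equation}
For small $\eps$, \citet{BMT} proved that a plug-in method finds an $\eps$-optimal policy using\footnote{A tilde hides factors that are logarithmic in $S$, $A$, $H$ and $1/\delta$.}
\begin{equation}\label{eq:source}
\widetilde O\Big(\frac{SA\Gamma}{\eps^2}\cdot H\min\{\log|\Pi|,\,H^2\}\Big)
\end{equation}
samples, where $\Pi$ is the set of stationary deterministic policies. The two entries of the minimum have different origins. The second uses the Bellman optimality equation. The first comes from evaluating every policy accurately, so it remains valid when the learner must choose from an arbitrary class $\Pi$. It leads to a dependence on the size of the MDP as large as $S^2A$.

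We ask how far this first bound can be improved. Restricted classes arise, for example, when a controller is trained on a simulator with full state information but cannot distinguish certain states once it is deployed. Since order $SA$ samples suffice to optimize over all policies, one might expect them to suffice for a subset. We show that they do not.

Fix a partition of the state space, and require the policy to be constant on each cell. Call a cell \emph{shared} if it has at least two states, and let $m$ be the number of shared cells. Our main result (Theorem~\ref{thm:LB}) is that, for every partition without very large cells, both value learning and policy learning require
\[
\Omega\Big(\frac{SA\Gamma}{\eps^2}\big(m+\log(1/\delta)\big)\Big)
\]
samples. In particular, tying the states in pairs makes $\Omega(S^2A\Gamma/\eps^2)$ samples necessary.

We complement this with an upper bound for the plug-in method that holds for every class (Theorem~\ref{thm:UB}). It matches the lower bound up to logarithmic factors for each of these partitions. For the hardest class of a given size, the two bounds agree up to universal constants. Hence, as a guarantee for arbitrary classes, the first bound in \eqref{eq:source} can be improved by a factor of $H$ and no further. Table~\ref{tab} summarizes the results.

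\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
Policy class & Analysis of \citet{BMT} & Minimax rate [Cor.~\ref{cor}]\\ \hline
All policies & $\widetilde O(H\min\{S,H^2\})$ & $\widetilde\Theta(1)$\\ \hline
Partition with $m$ shared cells & $\widetilde O(H\cdot\text{number of cells})$ & $\widetilde\Theta(1+m)$\\ \hline
Hardest class with $\log|\Pi|\le L$ & $O(HL)$ & $\Theta(\min\{S,L\})$\\ \hline
\end{tabular}
\caption{Sample complexity of policy learning in units of $SA\Gamma/\eps^2$, for constant $\delta$ and under the assumptions of Corollary~\ref{cor}. The last column also applies to value learning.}
\label{tab}
\end{table}

\section{Related Work}

\paragraph{Risk-neutral discounted RL.}
With a generative model and no restriction on policies, the minimax rate is $\widetilde\Theta(SAH^3/\eps^2)$ \citep{AMK,AKY,LWCGC}. Our upper bound uses the leave-one-state-out device of \citet{AKY}. Our Lemma~\ref{lem:compare} plays the role that the law of total variance plays in \citet{AMK}.

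\paragraph{Risk-sensitive RL.}
\citet{MT} introduced the plug-in method MB-RS-QVI for recursive ERM and proved a lower bound of order $SAe^{|\beta|H}/(\beta^2\eps^2)$. \citet{BMT} matched its exponent using the Bhatia--Davis inequality, which \citet{EV} had applied to finite-horizon problems. The factor $\Gamma$ appears in a subsequent lower bound for offline data \citep{BMToff}. All these lower bounds are at most linear in $S$. Like \citet{AMK} and \citet{MT}, we amplify small changes in a transition probability by means of a self-loop.

\paragraph{Restricted classes and quadratic lower bounds.}
Upper bounds that scale with the complexity of a policy class go back to \citet{KMN}. In the risk-neutral episodic setting, \citet{JLRSS} characterize learning with a generative model up to a factor of the horizon times $\log|\Pi|$.

The closest lower bounds that we know of are the $S^2A$ bound for reward-free exploration \citep{JKSY} and the related bound for uniform model-based policy evaluation \citep{YW}. From the former we borrow the use of a tree whose leaves carry nearly uniform distributions. In those problems, the output must contain order $S$ bits about each of order $SA$ transition distributions. Here the output is one policy or one number, so a different argument is needed. We encode clauses by tied states, as in the NP-hardness proof of \citet{Littman} for memoryless policies. We then apply a second-moment argument of the kind used for planted partitions \citep{MNS} to noisy edge parities, an observation model studied by \citet{ABBS}.

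\section{Background}

\paragraph{Notations.}
We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the max-norm, and $px=\sum_s p(s)x(s)$ for a distribution $p$ and a function $x$. Scalar functions act on vectors coordinatewise. We assume $\gamma\in[1/2,1)$ throughout, and set
\[
b=|\beta|,\qquad \kappa=bH,\qquad K=e^{\kappa},\qquad \omega=1-1/K,\qquad \eps_0=\min\{H,1/b\}.
\]
Thus $\Gamma=HK\omega^2/b^2$ and $b\eps_0\le2\omega$.

\subsection{Entropic Risk Preferences}
The ERM of a function $v$ under a distribution $p$ is $\rho_p(v)=-\beta^{-1}\log(pe^{-\beta v})$. Positive $\beta$ models risk aversion and negative $\beta$ models risk seeking. We will mostly work with
\[
\Lambda_p(z)=\log(pe^z).
\]
This map is monotone and commutes with the addition of constants. It is therefore $1$-Lipschitz in the max-norm.

\subsection{Discounted Markov Decision Processes with Entropic Risk}
An MDP has a state space $\cS$, an action space $\cA$, unknown transition distributions $P_{s,a}$, known rewards $R(s,a)\in[0,1]$, and a known initial state $s_0$. All policies in this paper are maps $\pi:\cS\to\cA$. The value $V^\pi\in[0,H]^{\cS}$ is the unique solution of
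\[
V^\pi(s)=R(s,\pi(s))+\gamma\rho_{P_{s,\pi(s)}}(V^\pi).
\]
To treat both signs of $\beta$ together, we use the coordinates
\[
(z,\,c,\,\opt)=\begin{cases}\big(b(H-V),\ b(1-R),\ \min\big),&\beta>0,\\ \big(bV,\ bR,\ \max\big),&\beta<0.\end{cases}
\]
We call $c(s,a)\in[0,b]$ the \emph{cost}. Then $z^\pi\in[0,\kappa]^\cS$ solves
\begin{equation}\label{eq:bell}
z^\pi(s)=c(s,\pi(s))+\gamma\Lambda_{P_{s,\pi(s)}}(z^\pi).
\end{equation}

A \emph{box} is a policy class $B=\prod_sB_s$ with nonempty $B_s\subseteq\cA$. Its optimal value $V^B=\max_{\pi\in B}V^\pi$ corresponds to the solution of
\begin{equation}\label{eq:bellopt}
z^B(s)=\opt_{a\in B_s}\big\{c(s,a)+\gamma\Lambda_{P_{s,a}}(z^B)\big\}.
\end{equation}
Indeed, the right-hand sides of \eqref{eq:bell} and \eqref{eq:bellopt} are monotone $\gamma$-contractions, so a greedy policy attains $V^B$ at every state.

For a nonempty class $\Pi$, let $r(\Pi)$ be the least number of boxes whose union is $\Pi$. The class of all policies has $r=1$. For a partition $\cC$ of $\cS$, let $\Pi_\cC$ be the class of policies that are constant on each cell. If $\cC$ has $m$ shared cells, then fixing their actions shows that $r(\Pi_\cC)\le A^m$.

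\paragraph{Learning Performance.}
A call to the generative model at $(s,a)$ returns an independent draw from $P_{s,a}$. An algorithm with budget $T$ makes at most $T$ calls, which may be randomized and adaptive. A general class need not contain a policy that is best at all states, so we measure performance at $s_0$. Let $V^\Pi=\max_{\pi\in\Pi}V^\pi(s_0)$.

\begin{definition}[Correctness for a class]
An algorithm is \emph{$(\eps,\delta)$-value-correct for $\Pi$} if, in every MDP, its output $\widehat V$ satisfies $|\widehat V-V^\Pi|\le\eps$ with probability at least $1-\delta$. It is \emph{$(\eps,\delta)$-policy-correct for $\Pi$} if, in every MDP, its output $\widehat\pi\in\Pi$ satisfies $V^{\widehat\pi}(s_0)\ge V^\Pi-\eps$ with probability at least $1-\delta$.
\end{definition}

The minimax sample complexity of either task is the smallest budget of a correct algorithm.

\section{Model-Based ERM Q-Value Iteration over a Policy Class}\label{sec:alg}

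We apply MB-RS-QVI to each box in a cover of $\Pi$ by $r(\Pi)$ boxes, using the same data for all of them.
\begin{enumerate}
\item Draw $N$ samples at each state-action pair, so that $T=NSA$, and form the empirical kernel $\widehat P$.
\item For each box $B$ of the cover, solve \eqref{eq:bellopt} with $\widehat P$ in place of $P$. This gives $\widehat V^B$ and a greedy policy $\widehat\pi_B$.
\item For a box $B$ that maximizes $\widehat V^B(s_0)$, return $\widehat V=\widehat V^B(s_0)$ and $\widehat\pi=\widehat\pi_B$.
\end{enumerate}
The returned policy maximizes the empirical value $\widehat V^\pi(s_0)$ over $\Pi$. We take the solutions in step 2 to be exact, and make no claim of computational efficiency.

\section{Sample Complexity Analysis}

\begin{theorem}[Upper bound]\label{thm:UB}
Let $\Pi$ be any nonempty class, $\eps\in(0,\eps_0]$ and $\delta\in(0,1)$. The algorithm of Section~\ref{sec:alg} is $(\eps,\delta)$-value-correct and $(\eps,\delta)$-policy-correct for $\Pi$ whenever
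\[
T\ge2^{11}\,\frac{SA\Gamma}{\eps^2}\Big(\min\big\{S,\ \log|\Pi|,\ \log(H\,r(\Pi))\big\}+\log\frac{36SA}{\delta}\Big).
\]
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:LB}
There is a universal constant $c_0>0$ such that the following holds. Let $A\ge2$, $64\le S\le A^H$, $0<\eps\le2^{-14}\eps_0$ and $0<\delta\le1/4$. Let $\cC$ be any partition of $\cS$ with $m\ge0$ shared cells, in which every cell has at most $S/(4\log_2S)$ states. Then every algorithm that is $(\eps,\delta)$-value-correct or $(\eps,\delta)$-policy-correct for $\Pi_\cC$ has budget
\[
T\ge c_0\,\frac{SA\Gamma}{\eps^2}\Big(m+\log\frac1\delta\Big).
\]
The same bound holds for a subclass $\Pi_0\subseteq\Pi_\cC$ with $|\Pi_0|\le SA\,2^m$.
\end{theorem}

The condition $S\le A^H$ allows a policy to steer from $s_0$ to any of order $S$ states within the effective horizon.

\begin{corollary}[Minimax rates]\label{cor}
Let $S,A,\eps,\delta$ be as in Theorem~\ref{thm:LB}.
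\begin{enumerate}
\item[(i)] For every partition allowed in Theorem~\ref{thm:LB}, value and policy learning for $\Pi_\cC$ have minimax sample complexity $\widetilde\Theta((1+m)SA\Gamma/\eps^2)$.
\item[(ii)] Suppose that $\min\{S,L\}\ge2\log(SA)$. For either task, the largest minimax sample complexity among classes with $\log|\Pi|\le L$ is, up to universal constants,
\[
\frac{SA\Gamma}{\eps^2}\Big(\min\{S,L\}+\log\frac1\delta\Big).
\]
\item[(iii)] Suppose that $S\ge2\log(SA)$. Estimating $V^\pi(s_0)$ within $\eps$ for all $A^S$ policies simultaneously, with probability $1-\delta$, has minimax sample complexity $\Theta\big(SA\Gamma\eps^{-2}(S+\log(1/\delta))\big)$.
\end{enumerate}
\end{corollary}

\subsection{Comparison with Existing Bounds}

\paragraph{The dependence on the policy class.}
Part (ii) shows that the factor $\log|\Pi|$ in \eqref{eq:source} is necessary for general classes until it reaches $S$. Part (iii) concerns the event used in the first half of the proof of \citet[Theorem~2]{BMT}, on which every policy is evaluated accurately. No estimator and no sampling rule can guarantee this event with fewer than order $S^2A\Gamma/\eps^2$ samples.

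\paragraph{The cost is not monotone in the class.}
Start from the partition into singletons and merge states in pairs. By part (i), the sample complexity grows linearly with the number of merges, up to logarithmic factors, although the class shrinks. The extra cost comes from having to stay in the class. A learner that may return any policy can compete with $V^\Pi$ using $\widetilde O(SA\Gamma/\eps^2)$ samples.

\paragraph{The unrestricted problem.}
When $\Pi$ contains all policies, the proof of Theorem~\ref{thm:UB} gives the max-norm guarantees $\|Q^*-\widehat Q^*\|\le\eps$ and $\|V^*-V^{\widehat\pi}\|\le\eps$ considered by \citet{BMT}. It improves their bounds by factors of $H$ and $H\min\{S,H^2\}$, respectively, up to logarithms. For $|\beta|H\ge1$, Theorem~\ref{thm:LB} with $m=0$ raises the lower bound of \citet{MT} by a factor of $H$. The upper and lower bounds then differ by one logarithmic factor.

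\begin{remark}[The risk-neutral case]
Theorem~\ref{thm:LB} also holds for $\beta=0$, with $\Gamma=H^3$ and $\eps_0=H$. In its proof, replace $K$ by $1$ and $\omega/b$ by $H$, and use the rewards chosen for $\beta>0$. Lemma~\ref{lem:value} passes to the limit $\beta\downarrow0$, and the remaining steps do not involve the risk measure.
\end{remark}

\section{Proofs: Sample Complexity Upper Bound}

The Bhatia--Davis inequality bounds the variance of a variable in $[1,K]$ with mean $y$ by $(y-1)(K-y)$. Applying it at each step allows the largest possible variance to recur at every step. We instead use the same parabola to deform one solution of the Bellman equation into upper and lower bounds for another.

Fix $\lambda\in(0,1/2]$. For $t\in[0,\kappa]$, define
\[
\psi(t)=\frac{(1-e^{-t})(K-e^t)}{K-1}=\frac{K+1-e^t-Ke^{-t}}{K-1},\qquad F_\pm(t)=t+\log\big(1\pm\lambda\psi(t)\big).
\]
The function $\psi$ is concave and $1$-Lipschitz, and $0\le\psi\le\omega$. Hence $F_\pm$ are nondecreasing and $2$-Lipschitz, and $|F_\pm(t)-t|\le2\lambda\omega$. For distributions $p,p'$ and $z\in[0,\kappa]^\cS$, let
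\[
D(p,p',z)=\max\Big\{\Lambda_p(F_+(z))-F_+(\Lambda_{p'}(z)),\ \ F_-(\Lambda_{p'}(z))-\Lambda_p(F_-(z))\Big\}.
\]
This quantity is $4$-Lipschitz in $z$.

\begin{lemma}\label{lem:step}
Let $x=e^z$ and $\alpha>0$. If
\begin{equation}\label{eq:good}
|p'x-px|\le\sqrt{\alpha\Var_p(x)}+\alpha(K-1),
\end{equation}
then $D(p,p',z)\le2\alpha(K-1)/\lambda$.
\end{lemma}

\begin{proof}
Let $G_\pm(y)=y\pm\lambda(y-1)(K-y)/(K-1)$, so that $e^{F_\pm(t)}=G_\pm(e^t)$. These maps send $[1,K]$ to itself and are $2$-Lipschitz there. Put $v=\Var_p(x)$. Since $G_\pm$ are quadratic, $pG_\pm(x)=G_\pm(px)\mp\lambda v/(K-1)$. Thus both $pG_+(x)-G_+(p'x)$ and $G_-(p'x)-pG_-(x)$ are at most
\[
2\sqrt{\alpha v}-\frac{\lambda v}{K-1}+2\alpha(K-1)\le\frac{\alpha(K-1)}\lambda+2\alpha(K-1)\le\frac{2\alpha(K-1)}{\lambda}.
\]
The claim follows because the logarithm is increasing and $1$-Lipschitz on $[1,K]$.
\end{proof}

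\begin{lemma}\label{lem:compare}
Let $P,P'$ be any two kernels and let $B$ be a box. Let $z'$ solve \eqref{eq:bellopt} under $P'$, with greedy policy $\pi'$. Suppose that $\zeta\ge0$ and $D(P_{s,a},P'_{s,a},z')\le\zeta$ for all $(s,a)$. Then $z^B$ and $z^{\pi'}$, computed under $P$, are both within $H\zeta+4\lambda\omega$ of $z'$.
\end{lemma}

\begin{proof}
Fix $(s,a)$, and write $c=c(s,a)$, $t=\Lambda_{P'_{s,a}}(z')$ and $t'=c+\gamma t$. We have $t'=(1-\gamma)Hc+\gamma t$ with $Hc\in[0,\kappa]$. Concavity and nonnegativity of $\psi$ give $\psi(t')\ge\gamma\psi(t)\ge\psi(t)-\omega/H$. The quantity $|F_\pm(t)-t|$ is an increasing, $2\lambda$-Lipschitz function of $\psi(t)$. Therefore
\[
|F_\pm(t)-t|\le|F_\pm(t')-t'|+2\lambda\omega/H.
\]
Set $\tau=H\zeta+2\lambda\omega$, so that $\zeta+2\lambda\omega/H+\gamma\tau=\tau$. The assumption on $D$ and the last display yield
\begin{equation}\label{eq:barrier}
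\begin{aligned}
c+\gamma\Lambda_{P_{s,a}}(F_+(z')+\tau)&\le c+\gamma(F_+(t)+\zeta+\tau)\le F_+(t')+\tau,\\
c+\gamma\Lambda_{P_{s,a}}(F_-(z')-\tau)&\ge c+\gamma(F_-(t)-\zeta-\tau)\ge F_-(t')-\tau.
\end{aligned}
\end{equation}
Now either take $a=\pi'(s)$, or apply $\opt_{a\in B_s}$, which commutes with $F_\pm$. In both cases the right-hand sides become $F_\pm(z'(s))\pm\tau$. So under $P$, each of the two Bellman operators maps $F_+(z')+\tau$ below itself and $F_-(z')-\tau$ above itself. By monotone iteration, their fixed points lie between these two functions. Finally, $\|F_\pm(z')-z'\|\le2\lambda\omega$.
\end{proof}

By \eqref{eq:barrier} and monotonicity, $c+\gamma\Lambda_{P_{s,a}}(z^B)$ is also within $H\zeta+4\lambda\omega$ of $t'$. This is the corresponding statement for $Q$-values.

\subsection{Proof of Theorem \ref{thm:UB}}

Set
\[
\eta=\frac{b\eps}2,\qquad\lambda=\frac\eta{8\omega}\le\frac18,\qquad\zeta=\frac\eta{2H},\qquad\alpha=\frac{\eps^2}{256\,\Gamma}.
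\]
Then $H\zeta+4\lambda\omega=\eta$, and \eqref{eq:good} implies $D(p,p',z)\le\zeta/2$ by Lemma~\ref{lem:step}.

Call a box $B$ \emph{accurate} if $V^B$ and $V^{\widehat\pi_B}$ are both within $\eps/2$ of $\widehat V^B$. Suppose that all boxes of the cover are accurate, or that all singletons $\{\pi\}\subseteq\Pi$ are accurate. In either case, $|\widehat V-V^\Pi|\le\eps/2$ and $V^{\widehat\pi}(s_0)\ge\widehat V-\eps/2\ge V^\Pi-\eps$. It remains to show that one of these events has probability at least $1-\delta$. Let $\mu$ denote the minimum in the theorem. The assumption on $T$ reads
\[
N\alpha\ge8\big(\mu+\log(36SA/\delta)\big).
\]

\paragraph{Case 1: $\mu=S$.}
By Lemma~\ref{lem:KL}, Markov's inequality and a union bound, with probability at least $1-\delta$ we have $\KL(\widehat P_{s,a}\|P_{s,a})\le\alpha/4$ for all $(s,a)$. Write $p=P_{s,a}$, $p'=\widehat P_{s,a}$ and $g=\sqrt{p'}-\sqrt p$. Then $\sum g^2\le\KL(p'\|p)\le\alpha/4$ and $p'-p=2\sqrt p\,g+g^2$. Summing the last identity against $x-px$ and using the Cauchy--Schwarz inequality proves \eqref{eq:good} for every $x\in[1,K]^\cS$. By Lemma~\ref{lem:compare}, every box is accurate, including every singleton.

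\paragraph{Case 2: $\mu=\log|\Pi|$.}
Fix a box $B$. The function $x=e^{z^B}$ does not depend on the data. By Lemma~\ref{lem:bern}(ii), with probability at least $1-3SAe^{-N\alpha/3}$, it satisfies \eqref{eq:good} with $(p,p')=(\widehat P_{s,a},P_{s,a})$ for all $(s,a)$. Applying Lemma~\ref{lem:compare} to the ordered pair of kernels $(\widehat P,P)$ then gives
\begin{equation}\label{eq:local}
\|\widehat z^B-z^B\|\le\eta.
\end{equation}
For a singleton, \eqref{eq:local} is the same as accuracy. A union bound over $\Pi$ completes this case.

\paragraph{Case 3: $\mu=\log(H\,r(\Pi))$.}
Fix a box $B$ of the cover and a state $s$. For $u\in[0,\kappa]$, let $\widehat z^{s,u}\in[0,\kappa]^\cS$ solve the empirical version of \eqref{eq:bellopt}, with the equation at $s$ replaced by $z(s)=u$. This function is independent of the samples drawn at $s$. By contraction, it is $1$-Lipschitz in $u$. It equals $\widehat z^B$ when $u=\widehat z^B(s)$.

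Take a deterministic $(\zeta/8)$-net of $[z^B(s)-\eta,z^B(s)+\eta]\cap[0,\kappa]$ with at most $17H$ points. By Lemma~\ref{lem:bern}(i), with probability at least $1-34SAHe^{-N\alpha/3}$,
\[
D(P_{s,a},\widehat P_{s,a},\widehat z^{s,u})\le\zeta/2\qquad\text{for all $(s,a)$ and all $u$ in the net of $s$.}
\]
If \eqref{eq:local} also holds, then for each $s$ some net point satisfies $\|\widehat z^{s,u}-\widehat z^B\|\le\zeta/8$. Since $D$ is $4$-Lipschitz, $D(P_{s,a},\widehat P_{s,a},\widehat z^B)\le\zeta$ for all $(s,a)$. Lemma~\ref{lem:compare} shows that $B$ is accurate. The total failure probability over the cover is at most $36SAH\,r(\Pi)e^{-N\alpha/3}\le\delta$. \qed

\section{Proofs: Sample Complexity Lower Bound}

In the hard instances, a policy selects one of order $SA$ state-action pairs and uses its shared actions to set order $m$ bits. Each pair carries an unknown system of parity constraints, and the value of the policy reflects how many of them its bits satisfy. One system is satisfiable and the others are far from satisfiable. We show that the two kinds look alike until a pair has been sampled order $m\Gamma/\eps^2$ times.

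Throughout this section the assumptions of Theorem~\ref{thm:LB} are in force, and
\begin{equation}\label{eq:par}
n=\Big\lfloor\frac m{258}\Big\rfloor,\qquad p=\frac1{HK},\qquad\xi=\frac{2^{12}b\eps}\omega\le\frac12,\qquad\text{so that}\qquad p\xi^2=\frac{2^{24}\eps^2}\Gamma.
\end{equation}

\subsection{The Selection Tree}

Reserve the $129n$ smallest shared cells for later use. As $129n\le m/2$, they contain at most $S/2$ states.

Let $\ell=\lfloor S/16\rfloor$ and $d=\lceil\log_A\ell\rceil$. Build a tree with $\ell_i=\lceil\ell/A^{d-i}\rceil$ nodes at depth $i=0,\dots,d$, in which each node of depth less than $d$ has between $1$ and $A$ children. Its root is $s_0$. At an internal node, every action leads deterministically to a child, and every child is reached by some action.

We place the levels in disjoint sets of unreserved cells, by assigning whole cells to level $i$ until it has at least $\ell_i$ states. Since $\sum_i(\ell_i-1)\le2\ell$ and $d+1\le\log_2S$, this consumes at most
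\[
2\ell+(d+1)\frac{S}{4\log_2S}\le\frac{3S}8
\]
states, so there is enough room. States that receive no role are absorbing with reward zero.

An \emph{arm} is a pair consisting of a leaf and an action. There are $J=\ell A\ge\max\{8,SA/32\}$ arms. A policy \emph{selects} the arm that it reaches from $s_0$. The nodes on a root-to-leaf path lie in distinct unreserved cells. Hence a policy in $\Pi_\cC$ can select any arm, whatever it does on the reserved cells.

All actions in the tree have cost zero. An arm stays at its leaf with probability $1-p$. Otherwise it moves to an \emph{exit state}, drawn from the exit distribution of that arm. In our instances, every exit state has $z^\pi\in\{b,\kappa\}$ under every policy $\pi$. We call it \emph{poor} under $\pi$ if it has the smaller of the two corresponding values of $V^\pi$.

\begin{lemma}\label{lem:value}
Let $q$ be the mass that the exit distribution of the selected arm puts on poor states. Then $V^\pi(s_0)=\Phi(q)$, where $\Phi$ depends only on $\beta,\gamma,d$ and satisfies
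\[
\Phi(q)-\Phi(q')\ge\frac{\omega}{128\,b}\,(q'-q)\qquad\text{for }0\le q\le q'\le1.
\]
\end{lemma}

\begin{proof}
The mean of $e^{z^\pi}$ under the exit distribution is $w=e^b+q(K-e^b)$ if $\beta>0$, and $w=K-q(K-e^b)$ if $\beta<0$. Let $t\ge0$ be the value of $z^\pi$ at the selected leaf. Then $z^\pi(s_0)=\gamma^dt$, and \eqref{eq:bell} gives
\[
f(t):=e^{t/\gamma}-(1-p)e^t=pw.
\]
The function $f$ is strictly increasing on $[0,\infty)$, so $w$ determines $t$. Since $t/H\le e^{t/\gamma}-e^t\le f(t)\le1/H$, we have $t\le1$. Consequently,
\[
f'(t)=\frac{f(t)}\gamma+\frac{(1-p)e^t}{\gamma H}\le\frac{2+2e}H\le\frac8H,\qquad\text{and hence}\qquad\frac{\mathrm dt}{\mathrm dw}\ge\frac1{8K}.
\]
By concavity, $K-e^b=K(1-e^{-\gamma\kappa})\ge K\omega/2$. Also $d\le H+1$, so $\gamma^d\ge1/8$. For either sign of $\beta$, the chain rule now gives $\Phi'(q)\le-\omega/(128b)$.
\end{proof}

Set $V_0=\Phi\big((1-\xi/2)/4\big)$. Lemma~\ref{lem:value} and \eqref{eq:par} imply
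\begin{equation}\label{eq:gap}
q\ge\frac{1-\xi/2}4\ \Longrightarrow\ \Phi(q)\le V_0,\qquad\qquad\Phi\Big(\frac{1-\xi}4\Big)\ge V_0+4\eps.
\end{equation}

\subsection{Parity Constraints from Tied Actions}

Assume in this subsection that $n\ge1$. We use a list of $k=32n$ edges $(u_i,v_i)\in[n]^2$, with loops and repetitions allowed. For $\sigma\in\{\pm1\}^n$ and $\theta\in\{\pm1\}^k$, write
\[
\chi_i(\sigma)=\sigma_{u_i}\sigma_{v_i},\qquad\cor(\theta,\sigma)=\frac1k\sum_{i=1}^k\theta_i\chi_i(\sigma).
\]
Let $\E_\sigma$ denote the average over uniform $\sigma$. For $I\subseteq[k]$, put $a_I=\E_\sigma\prod_{i\in I}\chi_i(\sigma)$, which equals $0$ or $1$.

\begin{lemma}\label{lem:graph}
The edges can be chosen so that $\sum_{I\subseteq[k]}a_I\varrho^{|I|}\le1+2^{-7}$ for $\varrho=2^{-13}$.
\end{lemma}

\begin{proof}
The sum equals $\E_\sigma\prod_i(1+\varrho\chi_i(\sigma))$. Choose all endpoints independently and uniformly, and let $X=n^{-1/2}\sum_u\sigma_u$. With $G$ a standard Gaussian variable, the expectation of the sum is
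\[
\E_\sigma\Big(1+\frac{\varrho X^2}n\Big)^{32n}\le\E_\sigma e^{32\varrho X^2}=\E_G\E_\sigma e^{8\sqrt\varrho\,GX}\le\E_Ge^{32\varrho G^2}=(1-64\varrho)^{-1/2}\le1+2^{-7}.
\]
Some choice of edges is at least as good as the average.
\end{proof}

Fix such a list. Give the first action the sign $+1$ and all other actions the sign $-1$. We fill the $129n$ reserved cells as follows.

\paragraph{Literal states.}
Each $u\in[n]$ receives one cell, and two states of that cell are labeled $(u,+1)$ and $(u,-1)$. The state $(u,y)$ is absorbing. Its reward is $1$ if the action has sign $y$, and $0$ otherwise. A policy in $\Pi_\cC$ plays the same action at both states, and we denote its sign by $\sigma_u$. Thus $(u,y)$ has value $H$ if $\sigma_u=y$, in which case we call it \emph{true}, and value $0$ otherwise.

\paragraph{Exit states.}
Each of the $128n$ triples $(i,y,y')\in[k]\times\{\pm1\}^2$ labels one state, in a cell containing no other labeled state. All its actions have cost $b$. The action of sign $+1$ leads to $(u_i,y)$, and the others lead to $(v_i,y')$. Since $b+\gamma\kappa=\kappa$, this state has $z^\pi\in\{b,\kappa\}$. It is poor exactly when the policy moves from it to a literal that is not true.

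\paragraph{Exit distributions.}
An arm with \emph{signature} $\theta\in\{\pm1\}^k$ has the exit distribution
\[
\nu_\theta(i,y,y')=\frac{1-\xi\theta_iyy'}{4k}.
\]
For each $i$, the state $(i,-\sigma_{u_i},-\sigma_{v_i})$ is poor whichever action is played there. Each of the other three states with index $i$ has an action leading to a true literal. Hence, if a policy in $\Pi_\cC$ with bits $\sigma$ selects this arm, then
\begin{equation}\label{eq:q}
q\ge\frac{1-\xi\cor(\theta,\sigma)}4,
\end{equation}
with equality if the policy moves to a true literal whenever it can.

For each arm $j$ and each $\sigma$, fix a policy $\pi_{j,\sigma}\in\Pi_\cC$ of the latter kind that selects $j$ and has bits $\sigma$. Let $\Pi_0$ be the set of these policies, so that $|\Pi_0|\le J2^n\le SA\,2^m$. When $n=0$, we let $\Pi_0$ consist of one policy in $\Pi_\cC$ selecting each arm.

\paragraph{Two kinds of arms.}
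A \emph{planted} signature is $\theta=(\chi_i(\sigma))_{i\in[k]}$ for a uniformly random $\sigma$. A \emph{decoy} signature is uniformly distributed on $\{\theta:\max_\sigma\cor(\theta,\sigma)\le1/2\}$. For uniform $\theta\in\{\pm1\}^k$, Hoeffding's inequality gives
\begin{equation}\label{eq:hoeff}
\P\Big(\max_\sigma\cor(\theta,\sigma)>1/2\Big)\le2^ne^{-k/8}=(2e^{-4})^n<\frac1{16}.
\end{equation}
In particular, decoy signatures exist.

\begin{lemma}\label{lem:TV}
Let $N\le N_0:=n/(2^9p\xi^2)$. Draw a signature, and then draw $N$ independent transitions from an arm with that signature. The laws of these transitions in the planted and decoy cases are within total variation distance $1/8$.
\end{lemma}

\begin{proof}
Let $\mathbb Q$ be the law of the transitions when $\theta$ is uniform on $\{\pm1\}^k$. By \eqref{eq:hoeff}, the decoy law is within $1/16$ of $\mathbb Q$. We show the same for the planted law.

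Record an exit $(i,y,y')$ as its index $i$, its first sign $y$, and its parity $yy'$. Let $\mathcal F$ consist of all the recorded data other than the parities, including the times of the exits. The law of $\mathcal F$ does not depend on $\theta$. Given $\mathcal F$ and $\theta$, the parities are independent, and those with index $i$ have mean $-\xi\theta_i$.

Let $C_i$ be the number of exits with index $i$, and let $f_i^\pm$ be the probability mass function of their parities when $\theta_i=\pm1$. Define $W_i=(f_i^+-f_i^-)/(f_i^++f_i^-)$, evaluated at the observed parities. Under $\mathbb Q$ and given $\mathcal F$, the parity vectors are independent across $i$, with laws $(f_i^++f_i^-)/2$. So the $W_i$ are conditionally independent and centered, and
\[
\E_{\mathbb Q}[W_i^2\mid\mathcal F]=\sum\frac{(f_i^+-f_i^-)^2}{2(f_i^++f_i^-)}\le\sum\Big(\sqrt{f_i^+}-\sqrt{f_i^-}\Big)^2=2-2(1-\xi^2)^{C_i/2}\le2\xi^2C_i.
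\]
The likelihood ratio of the planted law with respect to $\mathbb Q$ is
\[
\mathcal L=\E_\sigma\prod_{i=1}^k\big(1+\chi_i(\sigma)W_i\big)=\sum_{I\subseteq[k]}a_I\prod_{i\in I}W_i.
\]
The terms of this sum are orthogonal given $\mathcal F$. Moreover, the counts are multinomial, so
\[
\E\prod_{i\in I}C_i=N(N-1)\cdots(N-|I|+1)\,(p/k)^{|I|}\le(Np/k)^{|I|}.
\]
Since $2Np\xi^2/k\le2^{-13}$, Lemma~\ref{lem:graph} yields
\[
\E_{\mathbb Q}\mathcal L^2\le\sum_Ia_I\Big(\frac{2Np\xi^2}k\Big)^{|I|}\le1+2^{-7}.
\]
The distance from the planted law to $\mathbb Q$ is therefore $\frac12\E_{\mathbb Q}|\mathcal L-1|\le\frac12\,2^{-7/2}<\frac1{16}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:LB}}

Let $\Pi$ be either $\Pi_\cC$ or $\Pi_0$, and consider a correct algorithm with budget $T$. Let $N_j$ be its number of calls to arm $j\in[J]$. Define the event
\[
E_j=\begin{cases}\{\widehat\pi\text{ does not select }j\}&\text{for policy learning},\\ \{\widehat V\le V_0+\eps\}&\text{for value learning}.\end{cases}
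\]

\paragraph{The term $m$.}
Suppose that $n\ge1$. Under $\P_0$, give all arms independent decoy signatures. Under $\P_j$, do the same, except that arm $j$ receives an independent planted signature. The rewards and all other transitions are the same in all these MDPs.

By \eqref{eq:gap} and \eqref{eq:q}, a policy in $\Pi$ that selects a decoy has value at most $V_0$. If arm $j$ is planted with $\sigma$, then $\pi_{j,\sigma}$ has value at least $V_0+4\eps$. Correctness therefore implies $\P_j(E_j)\le\delta$. We also have
\[
\frac1J\sum_j\P_0(E_j)\ge\frac34.
\]
For policy learning, this holds because a policy selects exactly one of $J\ge8$ arms. For value learning, it holds because $V^\Pi\le V_0$ under $\P_0$.

Assume that $T\le JN_0/8$. Then at most $J/8$ arms have $N_j>N_0$, so some $j$ satisfies
\[
\P_0\big(E_j\cap\{N_j\le N_0\}\big)\ge\frac58.
\]
Generate the samples of each arm in advance as an infinite sequence, which the algorithm reads in order. The event above is determined by the first $\lfloor N_0\rfloor$ entries of sequence $j$, the other sequences, and the algorithm's internal randomness. The last two are independent of sequence $j$ and have the same law under $\P_0$ and $\P_j$. Lemma~\ref{lem:TV} thus gives $\P_j(E_j)\ge5/8-1/8>\delta$, a contradiction. By \eqref{eq:par},
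\begin{equation}\label{eq:T1}
T\ge\frac{JN_0}8\ge2^{-41}\,\frac{nSA\Gamma}{\eps^2}.
\end{equation}
The resulting lower bound on $T$ is trivially true when $n=0$.

\paragraph{The term $\log(1/\delta)$.}
Keep the tree, but use only two exit states, placed anywhere outside it. Make them absorbing, with action-independent costs $b/H$ and $b$, so that their $z$-values are $b$ and $\kappa$. Under $\P_0$, every exit distribution puts mass $1/4$ on the poor state. Under $\P_j$, this mass is changed to $(1-\xi)/4$ for arm $j$. By \eqref{eq:gap}, we again have $\P_j(E_j)\le\delta$.

At least $J/2\ge4$ arms satisfy $\E_0N_j\le2T/J$, and at most three arms have $\P_0(E_j)<3/4$. Choose $j$ with $\E_0N_j\le2T/J$ and $\P_0(E_j)\ge3/4$. Write $\mathrm{kl}$ for the relative entropy between Bernoulli distributions. Since $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$, one sample from arm $j$ has relative entropy $p\,\mathrm{kl}(\frac14,\frac{1-\xi}4)\le p\xi^2$. The chain rule and the data-processing inequality give
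\[
\frac{2T}J\,p\xi^2\ge\mathrm{kl}\big(\P_0(E_j),\P_j(E_j)\big)\ge\frac34\log\frac1\delta-\log2\ge\frac14\log\frac1\delta.
\]
Hence
\begin{equation}\label{eq:T2}
T\ge2^{-32}\,\frac{SA\Gamma}{\eps^2}\log\frac1\delta.
\end{equation}

\paragraph{Final Bound.}
We have $m\le258(n+1)$ and $\log(1/\delta)\ge1$. Averaging \eqref{eq:T1} and \eqref{eq:T2} proves the theorem. \qed

\subsection{Proof of Corollary \ref{cor}}

Part (i) follows from the two theorems and $r(\Pi_\cC)\le A^m$.

The upper bound in (ii) follows from Theorem~\ref{thm:UB}. For the lower bound, let $\cC$ consist of $m=\lfloor\min\{S,L\}/2\rfloor$ pairs together with singletons. This partition is allowed, because $S/(4\log_2S)\ge2$ for $S\ge64$. Apply Theorem~\ref{thm:LB} to $\Pi_0$, which satisfies $\log|\Pi_0|\le\log(SA)+m\le L$.

The upper bound in (iii) is Case 1 in the proof of Theorem~\ref{thm:UB}. Conversely, simultaneous estimates of all policy values yield an estimate of $V^\Pi$ for any $\Pi$, by taking a maximum. The lower bound therefore follows from (ii) with $L=S$. \qed

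\section{Conclusions}

Under recursive entropic risk, each group of states that must share an action costs about as many samples as the whole unrestricted problem. The union bound over policies therefore gives the right order for general classes, until $\log|\Pi|$ reaches $S$. Rates that are linear in $S$ rely on additional structure, such as the product form of the unrestricted class.

Several questions remain. For partitions, our upper bound contains $\min\{S,m\log A\}$, whereas our lower bound contains $m$. We have not treated randomized policies or accuracies coarser than $1/|\beta|$. It would also be interesting to find a combinatorial parameter that determines the sample complexity of every individual class.

\section{Supporting Lemmas}

In both lemmas, $\widehat p$ is the empirical distribution of $N$ independent draws from a distribution $p$ on $S$ points.

\begin{lemma}[Bernstein inequalities]\label{lem:bern}
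Let $x$ be a fixed function with values in $[1,K]$, and let $y>0$. The inequality
\[
|\widehat px-px|\le\sqrt{\frac{2vy}N}+\frac{3(K-1)y}N
\]
holds (i) with $v=\Var_p(x)$, with probability at least $1-2e^{-y}$; and (ii) with $v=\Var_{\widehat p}(x)$, with probability at least $1-3e^{-y}$.
\end{lemma}

Part (i) follows from the classical Bernstein inequality, and part (ii) is \citet[Theorem~1]{AMS}. We use both with $y=N\alpha/3$.

\begin{lemma}[\citealp{Agr}]\label{lem:KL}
For $0\le t<1$, we have $\E\exp\big(tN\,\KL(\widehat p\,\|\,p)\big)\le(1-t)^{-(S-1)}$. In particular, $\E\exp\big(\tfrac N2\KL(\widehat p\,\|\,p)\big)\le2^S$.
\end{lemma}

\end{document}
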